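# Sequential Strategic Screening with Private Manipulation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that screens strategic agents over several rounds, when each agent's manipulation cost is a norm that only she knows. We determine what the firm can achieve without false positives: one process is simultaneously the cheapest for every agent, and we give a formula for its cost. It follows that a firm that cannot tell finitely many groups apart can classify all of them perfectly if and only if no group's cost strictly exceeds a mixture of the groups' costs. With one round and a bounded qualified region, perfect accuracy requires all costs to be identical.

If the agents' sets of affordable manipulations have a common volume, the firm needs to know nothing about their shapes. Its error, away from the boundary of the qualified region, then decays exponentially in the dimension times the number of rounds. Polynomially many pass/fail linear tests suffice when the costs are polynomially bounded. We also determine how many rounds are needed to avoid false positives entirely. For ellipsoidal costs in $d$ dimensions, $d$ rounds can accept nobody, while $d+1$ rounds give perfect accuracy.

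## 1 Introduction

Employers, lenders and schools often evaluate a candidate in several stages. A candidate who knows the rules can change her observable features to suit them without becoming more qualified. Strategic classification (Brückner and Scheffer, 2011; Hardt et al., 2016) studies this behavior for a single decision.

Cohen et al. (2023) extended the model to a sequence of linear tests. An agent may move between tests and pays for the total length of her path. They showed that she can *zig-zag* through the tests without ever satisfying all of them at once. Their defense raises every threshold by the manipulation budget. It avoids false positives, but it rejects qualified agents and requires the firm to know the cost function.

This leaves two basic questions. How accurate can sequential screening be? And what happens when agents differ in their ability to manipulate? Cohen et al. raise the second question as an open problem about fairness. For a single classifier, unequal costs are known to cause unequal errors and burdens (Hu et al., 2019; Milli et al., 2019).

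We answer both questions for a firm whose later tests may depend on earlier outcomes. An agent who presents her true features still has her whole budget, and the firm can ask her to prove this by spending it. The difficulty is that the firm does not know what a given move costs her. We show that a suitable zig-zag can be expensive for every impostor even when no single move is.

**Our Contributions.** Theorem 3.3 gives the least cost at which an agent can pass any process that has no false positives. The lower bound allows messages, randomization and any number of rounds. One deterministic process meets it for all agents at once. Theorem 3.4 deduces exactly when a group-blind firm can be perfectly accurate.

Next, suppose the firm knows only the volume of the set of moves an agent can afford. Theorem 4.1 gives an $(m+1)$-round process that accepts every qualified agent. An agent who needs a fraction $\delta$ of her budget to look qualified is accepted with probability at most $(1-\delta)^{dm}$. This holds for every qualified region and every norm.

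If false positives must be impossible, the value of a round is governed by polytope approximation (Theorem 4.4). With $T\ge d+2$ rounds, qualified agents need a budget advantage of
$$\Theta\Big(\max\Big\{1,\sqrt{d/\log(1+T/d)}\Big\}\Big)$$
in the worst case, and this factor tends to $1$ as $T\to\infty$. For ellipsoidal costs there is a sharp threshold at $d+1$ rounds (Theorem 4.2).

Finally, we return to pass/fail linear tests. With $k$ linear criteria and a known cost, $k$ tests give perfect accuracy at the least possible cost to every qualified agent (Theorem 4.6). Linear tests also implement our defenses against private costs, up to an arbitrarily small margin (Theorems 4.8 and 4.9).

**Related Work.** The closest result is due to Qiu and Shan (2025). For two criteria in the plane and a known Euclidean cost, they compare testing procedures and show that sequential testing preceded by a message achieves perfect accuracy. We treat arbitrary qualified regions in any dimension, with costs that are private. Huang et al. (2026) and Cetemen and Dilmé (2026) study other dynamic models, involving improvement and probation respectively.

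A second line of work considers one-round classification with individual or uncertain costs (Sundaram et al., 2021; Shao et al., 2023; Rosenfeld and Rosenfeld, 2024; Alhanouti et al., 2026). Frankel and Kartik (2019) show how private gaming ability degrades information, and Perez-Richet and Skreta (2022) design randomized tests under falsification.

We use several classical ideas. Screening by wasted effort appears in the work on ordeals and money burning (Nichols and Zeckhauser, 1982; Hartline and Roughgarden, 2008). Imitation constraints are central to partial verification (Green and Laffont, 1986). Our duality argument is of the kind used by Pearce (1984) for dominated strategies. Theorem 4.8 adapts the set-size protocol of Goldwasser and Sipser (1986).

## 2 Our Model

An agent has a *type* $\theta=(x,N)$, where $x\in\mathbb R^d$ is her true feature vector and $N$ is a norm. Moving by $u$ costs her $N(u)$. Every budget equals $1$. This loses no generality, since a budget $\tau$ can be absorbed by replacing $N$ with $N/\tau$. Her *reach set* is $B_N=\{u:N(u)\le1\}$. The firm observes neither $x$ nor $N$.

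The firm wants to reject a nonempty set $U$ of *unqualified* types. In most of our results, qualification means that $x$ lies in a set $K$ with $\emptyset\ne K\ne\mathbb R^d$. We write $\operatorname{dist}_N(x,A)=\inf_{z\in A}N(z-x)$.

**Definition 2.1 (Screening Process).** A screening process is a public protocol that runs in rounds. In each round the firm and the agent may exchange free messages, and the agent then presents a feature vector. The firm may randomize. After finitely many rounds it accepts or rejects. The agent may quit at any time, in which case she is rejected.

A *linear pipeline* is a deterministic process without messages, in which the firm sees only the outcome of one linear test per round. The next test and the final decision may depend on earlier outcomes.

The pipelines of Cohen et al. are the linear pipelines that reject at the first failure. Our impossibility results apply to all screening processes. We take all protocols and strategies to be measurable.

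Some results assume bounded costs. For $R\ge1$, a norm is *$R$-regular* if
$$R^{-1}\|u\|_\infty\le N(u)\le R\|u\|_\infty\qquad\text{for all }u.$$

### 2.1 Agent's Manipulation

The presented vectors form a *path* $y=(y_0,\dots,y_m)$, whose *moves* are $u_i=y_i-y_{i-1}$. Its cost to $\theta=(x,N)$ is
$$c(\theta,y)=N(y_0-x)+\sum_{i=1}^mN(u_i).$$

**Definition 2.2 (Acceptance Probability and Manipulation Cost).** Let $p(\theta)$ be the supremum of the acceptance probability over strategies that never cost $\theta$ more than $1$. The *manipulation cost* $c^*(\theta)$ is the infimum of the budgets with which $\theta$ could be accepted with positive probability.

A process has *no false positives* if $p=0$ on $U$. It is *perfectly accurate* for a family of norms if, for every $N$ in the family, $p(x,N)=1$ when $x\in K$ and $p(x,N)=0$ otherwise.

**Lemma 2.3 (Imitation).** *Fix a process and a strategy. Let $Y$ be the resulting random path, and let $E$ be the event of acceptance.*

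1. *Every type $\theta'$ satisfies $p(\theta')\ge\Pr[E\text{ and }c(\theta',Y)\le1]$.*
2. *If there are no false positives, then almost surely on $E$ we have $c(\theta',Y)\ge1$ for all $\theta'\in U$.*

*Proof.* For the first part, $\theta'$ runs the same strategy and quits if she cannot afford the next move.

For the second part, fix the number of rounds. The sets $\{y:c(\theta',y)<1\}$ with $\theta'\in U$ are open, so countably many of them cover their union. By the first part, each is reached on $E$ with probability zero. Now take a union over the number of rounds. ∎

## 3 The Cost of Passing an Optimal Screening Process

### 3.1 The One-Round Case

We begin with processes that have one round. They include every conjunction of tests and every nonlinear classifier.

**Claim 3.1.** *Consider a one-round process.*

1. *If $K$ is bounded and the process is perfectly accurate for $\{N_1,N_2\}$, then $N_1=N_2$.*
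2. *If $N=\|\cdot\|_\infty$, then $p(e_1,N)+p(-e_1,N)\ge p(0,N)$.*

*Proof.* Suppose $N_1\ne N_2$. After exchanging their names if necessary, there are vectors $w,b$ with $N_2(b)<1$ and
$$\gamma:=w^\top b-\max_{u\in B_{N_1}}w^\top u>0.$$
Choose $x\in K$ with $w^\top x<\inf_{z\in K}w^\top z+\gamma$. Every point $y$ that $(x,N_1)$ can reach satisfies $w^\top(y-b)<\inf_{z\in K}w^\top z$. Thus $(y-b,N_2)$ is unqualified and reaches $y$ at cost less than $1$. By Lemma 2.3, $p(x,N_1)=0$, a contradiction.

For the second part, any point of $[-1,1]^d$ is within $\ell_\infty$ distance $1$ of $e_1$ or of $-e_1$. Apply Lemma 2.3. ∎

So if $0\in K\subseteq[-\frac14,\frac14]^d$, every one-round process errs with probability at least $1/3$ on one of these three agents. This holds although the cost is known and the two unqualified agents are far from $K$.

### 3.2 A Zig-Zag That Helps the Firm

**Example 3.2.** Let $d=2$, and consider three groups with costs
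$$N_0(u)=2|u_1|+2|u_2|,\qquad N_1(u)=\max\{|u_1|,3|u_2|\},\qquad N_2(u)=\max\{3|u_1|,|u_2|\}.$$
For every $u$ we have $\min\{N_1(u),N_2(u)\}\le\frac34N_0(u)$. Hence any single move that group $0$ can afford leaves another group a quarter of its budget for gaming.

Suppose instead that the firm asks for a point of $K$, then the move $(\frac14,0)$, and then the move $(0,\frac14)$. The two moves together cost each group exactly $1$. An agent passes if and only if presenting the first point was free. The process is therefore perfectly accurate for all three groups and for every $K$.

### 3.3 A Characterization of the Manipulation Cost

Call a path *safe* if it costs more than $1$ to every type in $U$. The *safe-path process* lets the agent present any finite path and accepts if it is safe. It has no false positives. We now compute what it costs to pass.

A *lottery* $\pi$ is a finitely supported distribution on $U$. For $(x',N')\sim\pi$, define
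$$D_\pi(x)=\mathbb E\,N'(x-x'),\qquad \rho_\pi(N)=\max_{N(u)=1}\mathbb E\,N'(u).$$
Thus $D_\pi$ is the impostors' average cost of reaching $x$. The quantity $\rho_\pi$ is the largest average cost that the agent can impose on them per unit of her own. Put
$$\beta_U(x,N)=\sup_\pi\frac{(1-D_\pi(x))_+}{\rho_\pi(N)}.$$

**Theorem 3.3.** *Let $\theta=(x,N)$.*

1. *Suppose a process has $p\le\eta$ on $U$. If $D_\pi(x)+s\rho_\pi(N)\le1-\gamma$ for some lottery $\pi$ and some $\gamma>0$, then $\theta$ with budget $s$ is accepted with probability at most $\eta/\gamma$. In particular, every process without false positives has $c^*(\theta)\ge\beta_U(\theta)$.*
2. *If $N$ and all norms in $U$ are $R$-regular for some $R$, then the safe-path process has $c^*(\theta)=\beta_U(\theta)$.*

*Proof.* For the first part, consider a path with $c(\theta,y)\le s$, and put $u_0=y_0-x$. By the triangle inequality,
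$$\mathbb E_{\theta'\sim\pi}\,c(\theta',y)\le D_\pi(x)+\sum_{i=0}^m\mathbb E\,N'(u_i)\le D_\pi(x)+s\rho_\pi(N)\le1-\gamma.$$
By Markov's inequality, types of total $\pi$-mass at least $\gamma$ can afford $y$. Lemma 2.3 now gives $\eta\ge\mathbb E_\pi\,p(\theta')\ge\gamma\Pr[E]$. If $s<\beta_U(\theta)$, then suitable $\pi$ and $\gamma$ exist, and taking $\eta=0$ proves the last assertion.

For the second part, write $\beta=\beta_U(\theta)$, fix $s>\beta$, and put $\gamma=(s-\beta)/(2R^2)$. Every lottery satisfies $D_\pi+\beta\rho_\pi\ge1$ and $\rho_\pi\ge R^{-2}$. Hence
$$D_\pi+s\rho_\pi\ge1+2\gamma.$$

Let $S$ be a finite $\gamma/(sR)$-net of $\{u:N(u)=1\}$ in the $\ell_\infty$ distance. For $\theta'=(x',N')\in U$, define $a(\theta')\in\mathbb R^S$ by
$$a(\theta')_u=N'(x-x')+sN'(u).$$
Replacing the maximizer in $\rho_\pi$ by a nearby point of $S$ loses at most $\gamma$. So every convex combination of the vectors $a(\theta')$ has a coordinate that is at least $1+\gamma$.

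Their convex hull is therefore disjoint from the open convex set $(-\infty,1+\gamma)^S$. A functional separating the two sets has nonnegative coefficients. Normalizing it gives a distribution $\mu$ on $S$ such that
$$N'(x-x')+s\,\mathbb E_{u\sim\mu}N'(u)\ \ge\ 1+\frac{s-\beta}{2R^2}\qquad\text{for all }(x',N')\in U.\tag{1}$$

Start at $x$ and make the move $s\mu(u)u$ for each $u\in S$. This path costs $\theta$ exactly $s$, and it is safe by (1). ∎

Thus one process accepts every type with $\beta_U<1$, and no process without false positives accepts any type with $\beta_U>1$. Apart from the ties $\beta_U=1$, it maximizes true positives for every population and within every subgroup. Theorem 4.9 implements it with linear tests.

### 3.4 Groups with Different Costs

Consider groups with norms $N_1,\dots,N_G$. Call group $g$ *dominated* if some convex combination $\bar N$ of these norms satisfies $\bar N(u)<N_g(u)$ for all $u\ne0$.

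**Theorem 3.4.** *For every $K$, a perfectly accurate process exists if and only if no group is dominated. In that case a deterministic process with $G+1$ rounds suffices.*

*Proof.* Suppose $\bar N$ dominates $N_g$. Then $\rho=\max_{N_g(u)=1}\bar N(u)<1$. Since $K$ has a boundary point, there are $x\in K$ and $x'\notin K$ with $\bar N(x-x')<1-\rho$. Apply the first part of Theorem 3.3 with $s=1$ to the corresponding lottery over the types $(x',N_j)$. It shows that $(x,N_g)$ is rejected by every process without false positives.

Now suppose no group is dominated. For each $g$, consider the compact convex set
$$C_g=\operatorname{conv}\{(N_1(u),\dots,N_G(u)):N_g(u)=1\}.$$
It meets $[1,\infty)^G$, since otherwise strict separation would produce a combination dominating $N_g$. It also lies in a hyperplane, so by Carathéodory's theorem each of its points is a convex combination of $G$ generators.

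Scaling those $G$ directions by their weights gives $G$ moves that cost group $g$ exactly $1$ and cost every group at least $1$. The firm asks for a point of $K$ followed by one of these $G$ sequences. A qualified agent presents her true features and uses her group's sequence. An unqualified agent pays a positive amount for the first point and at least $1$ afterwards. ∎

When agents differ only in their budgets, we can also optimize accuracy with false positives allowed. The reduction to a cut parallels that of Zhang et al. (2021) for partial verification.

**Claim 3.5.** *Consider a finite weighted population with arbitrary labels and types $(x,\|\cdot\|/\tau)$, for one common norm. Given the pairwise distances, a process of maximum accuracy can be found by one minimum cut computation. It has two rounds.*

*Proof.* Write $(x',\tau')\succeq(x,\tau)$ if $\tau'\ge\tau+\|x-x'\|$. By Lemma 2.3, $p$ is monotone in this order. The accuracy of any process is thus an average of the accuracies of the upward-closed sets $\{p>t\}$, for $t\in[0,1)$.

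Conversely, let $A$ be upward closed. Accept $(y_0,y_1)$ if $y_0=x$ and $\|y_1-y_0\|=\tau$ for some $(x,\tau)\in A$. Exactly the members of $A$ can afford such a path. Choosing the best $A$ is a maximum-weight closure problem, which reduces to minimum cut (Picard, 1976). ∎

## 4 Defenses That Resist Private Manipulation

The defenses above use a list of the possible costs. We now give the firm a single number $v>0$, which bounds the volume of an unqualified agent's reach set:
$$U_v=\{(x',N'):x'\notin K,\ \operatorname{vol}B_{N'}\le v\}.$$
Sections 4.1 and 4.2 require no regularity of the norms. Sections 4.3 and 4.4 turn to linear tests.

### 4.1 A Defense That Uses Only the Volume

For a sequence of moves $u=(u_1,\dots,u_m)\in\mathbb R^{dm}$, put $L_N(u)=\sum_iN(u_i)$. For any norm $M$ on $\mathbb R^n$ we have $\int e^{-M}=n!\operatorname{vol}B_M$. Applying this to $N$ and to $L_N$ gives
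$$\operatorname{vol}\{u:L_N(u)\le s\}=s^{dm}\,\frac{(d!\,\operatorname{vol}B_N)^m}{(dm)!}.\tag{2}$$
The right side does not depend on the shape of $B_N$.

**Theorem 4.1.** *For every $K$, $v$ and $m\ge1$, there is an $(m+1)$-round process with the following guarantee. For a type $(x,N)$, let $r=(\operatorname{vol}B_N/v)^{1/d}$ and $\delta=\operatorname{dist}_N(x,K)$. If $x\in K$ and $r\ge1$, she is accepted with probability one. In every case,*
$$p(x,N)\le\big(r\,(1-\delta)_+\big)^{dm}.$$

*Proof.* The agent presents a point of $K$ and names a norm $\hat N$ with $\operatorname{vol}B_{\hat N}=v$. The firm then draws $u$ uniformly from $\{L_{\hat N}\le1\}$ and accepts if she makes these $m$ moves.

A qualified agent with $r\ge1$ presents $x$ and names $rN$. She can then afford every draw.

Any agent spends at least $\delta$ on the first point, so she can pass only if $L_N(u)\le1-\delta$. Whichever norm she names, this event has probability at most
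$$\frac{\operatorname{vol}\{L_N\le1-\delta\}}{\operatorname{vol}\{L_{\hat N}\le1\}}.$$
By (2), this ratio equals the stated bound. ∎

### 4.2 The Number of Rounds without False Positives

Theorem 4.1 allows a small probability of a false positive. We now remove it, starting with ellipsoidal costs $N(u)=\|Mu\|_2$, where $M$ is invertible.

**Theorem 4.2.** *Let $d\ge2$, let $K$ be bounded, and consider all ellipsoidal costs with $\operatorname{vol}B_N=v$. A process with at most $d$ rounds and no false positives accepts nobody. There is a deterministic process with $d+1$ rounds that is perfectly accurate.*

*Proof.* A path of at most $d$ points lies in a hyperplane, and this hyperplane contains a point $x'\notin K$. Take an ellipsoid of volume $v$ that is very long in all directions parallel to the hyperplane. With this reach set, an agent at $x'$ follows the path at cost less than $1$. By Lemma 2.3, every strategy is accepted with probability zero.

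Let $\omega_d$ be the volume of the Euclidean unit ball, so that $|\det M|=\omega_d/v$. With $d+1$ rounds, accept if
$$y_0\in K\qquad\text{and}\qquad|\det(u_1,\dots,u_d)|\ge\frac{v}{\omega_d\,d^d}.$$
By the AM–GM inequality and Hadamard's inequality, the moves of an accepted path cost
$$\sum_i\|Mu_i\|_2\ \ge\ d\,\big|\det M\cdot\det(u_1,\dots,u_d)\big|^{1/d}\ \ge\ 1.$$
An unqualified agent also pays for $y_0$, so she cannot pass. A qualified agent passes at cost $1$ by taking $y_0=x$ and $u_i=M^{-1}e_i/d$. ∎

For general norms, the relevant quantity is the volume of the largest inscribed symmetric polytope:
$$V_m(B)=\max_{z_1,\dots,z_m\in B}\operatorname{vol}\operatorname{conv}\{\pm z_1,\dots,\pm z_m\}.$$
The next lemma is a finite counterpart of an inequality of Milman and Pajor (1989) for the average of a norm over a convex body.

**Lemma 4.3.** *Suppose $P=\operatorname{conv}\{\pm z_1,\dots,\pm z_m\}$ has positive volume. There is a probability vector $\lambda$ such that every norm $N'$ satisfies*
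$$\sum_i\lambda_iN'(z_i)\ge\Big(\frac{\operatorname{vol}P}{\operatorname{vol}B_{N'}}\Big)^{1/d}.$$

*Proof.* Triangulate the boundary of $P$ using its vertices, and join each piece to the origin. This divides $P$ into simplices $\Delta$ whose cones at the origin have disjoint interiors. The nonzero vertices of $\Delta$ are signed copies of $z_i$, for $i$ in a set $I_\Delta$ of size $d$. Put
$$q_\Delta=\frac{\operatorname{vol}\Delta}{\operatorname{vol}P},\qquad \lambda_i=\frac1d\sum_{\Delta:\,i\in I_\Delta}q_\Delta,\qquad a_\Delta=\frac1d\sum_{i\in I_\Delta}N'(z_i).$$
The vector $\lambda$ does not depend on $N'$.

Divide each nonzero vertex of $\Delta$ by its $N'$-norm. The resulting simplex lies in $B_{N'}$ and in the same cone as $\Delta$. Therefore
$$\frac{\operatorname{vol}B_{N'}}{\operatorname{vol}P}\ \ge\ \sum_\Delta\frac{q_\Delta}{\prod_{i\in I_\Delta}N'(z_i)}\ \ge\ \sum_\Delta q_\Delta a_\Delta^{-d}\ \ge\ \Big(\sum_\Delta q_\Delta a_\Delta\Big)^{-d}.$$
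The second inequality is AM–GM, and the third is Jensen's inequality. Finally, $\sum_\Delta q_\Delta a_\Delta=\sum_i\lambda_iN'(z_i)$. ∎

**Theorem 4.4.** *Let the unqualified types be $U_v$, and let $m\ge d$.*

1. *There is a deterministic $(m+1)$-round process without false positives that every type $(x,N)$ with $x\in K$ can pass with budget $(v/V_m(B_N))^{1/d}$.*
2. *Every process with at most $m$ rounds and no false positives has*
$$c^*(x,N)\ \ge\ \big(v/V_m(B_N)\big)^{1/d}-\operatorname{dist}_N(x,\mathbb R^d\setminus K).$$

*Proof.* Write $s_0=(v/V_m(B_N))^{1/d}$.

For the first part, accept if $y_0\in K$ and the $m$ moves cost at least $1$ in every norm whose reach set has volume at most $v$. This process has no false positives. Let $z_1,\dots,z_m$ attain $V_m(B_N)$, and take $\lambda$ from Lemma 4.3. The path that starts at $x$ and has moves $s_0\lambda_iz_i$ is accepted by the lemma. It costs the agent at most $s_0$.

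If the second part fails, there are a budget $s$ and a point $x'\notin K$ such that the agent is accepted with positive probability and $s+N(x-x')<s_0$. Fix $t$ strictly between these last two numbers.

Consider any path that she can present with budget $s$. Following it from $x'$ takes at most $m$ steps, of total $N$-length less than $t$. Normalize the nonzero steps to have $N$-norm one, and let $P$ be the convex hull of the origin, these vectors and their negatives. Then $\operatorname{vol}P\le V_m(B_N)$.

For small $\xi>0$, the body $t(P+\xi B_N)$ has volume less than $v$. Let $N'$ be its norm. Each normalized step has $N'$-norm at most $1/t$. So $(x',N')\in U_v$ follows the path at cost less than $1$, contradicting Lemma 2.3. ∎

Let $\alpha_T$ be the infimum of the $\alpha$ for which some $T$-round process has no false positives on $U_v$ and accepts every qualified agent with $\operatorname{vol}B_N\ge\alpha^dv$. This is the factor by which qualified agents' budgets must be enlarged.

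We use two published facts, both for $m\ge d+1$.

- Among convex bodies of a given volume, the largest inscribed polytope with at most $m$ vertices has the least volume when the body is a Euclidean ball (Macbeath, 1951).
- For the ball, the $d$-th root of the fraction of volume that this polytope occupies is $\Theta(\min\{1,\sqrt{\log(1+m/d)/d}\})$, with absolute constants (Bárány and Füredi, 1988; Carl and Pajor, 1988; Gluskin, 1988).

**Corollary 4.5.** *Let $d\ge2$ and let $K$ be bounded. Then $\alpha_T=\infty$ for $T\le d$, and*
$$\alpha_T=\Theta\Big(\max\Big\{1,\sqrt{d/\log(1+T/d)}\Big\}\Big)\qquad\text{for }T\ge d+2.$$
*For $0<\varepsilon<1$ and $T\ge(3/\varepsilon)^d+1$, we have $1\le\alpha_T\le1/(1-\varepsilon)$.*

*Proof.* The first statement follows from Theorem 4.2. Since $K$ has points arbitrarily close to its complement, Theorem 4.4 gives, for $T>d$,
$$\sup_B\Big(\frac{\operatorname{vol}B}{V_T(B)}\Big)^{1/d}\le\alpha_T\le\sup_B\Big(\frac{\operatorname{vol}B}{V_{T-1}(B)}\Big)^{1/d},$$
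where $B$ ranges over unit balls of norms.

For the lower bound, take $B$ Euclidean and apply the second fact with $2T$ vertices. For the upper bound, note that $V_{T-1}(B)$ is at least the volume of any inscribed polytope with $T-1$ vertices, and apply both facts.

Finally, $B$ has an $\varepsilon$-net in its own norm with at most $(3/\varepsilon)^d$ points. The convex hull of this net contains $(1-\varepsilon)B$. ∎

### 4.3 Linear Tests with a Known Cost

In this subsection we use the setting of Cohen et al., with an arbitrary known norm $\|\cdot\|$ and a budget $\tau$. The criteria are $g_i(x)=w_i^\top x-b_i\ge0$ for $i\in[k]$, scaled so that each $w_i$ has dual norm one. Put $g=\min_ig_i$, so that $K=\{g\ge0\}$.

The *tournament pipeline* keeps a current criterion, initially $i_1=1$. For $t=2,\dots,k$, it tests whether $g_t\ge g_{i_{t-1}}$. It sets $i_t=i_{t-1}$ if so, and $i_t=t$ otherwise. Its last test is $g_{i_k}\ge\tau$, and it accepts exactly when that test is passed. There are $k$ tests in all.

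**Theorem 4.6.** *The cheapest way to pass the tournament pipeline from $x$ costs exactly $(\tau-g(x))_+$. Hence the pipeline is perfectly accurate for budget $\tau$. No process without false positives is cheaper for any qualified agent.*

*Proof.* If the agent stays at $x$ during the comparisons, then $g_{i_k}(x)=g(x)$. She can then raise $g_{i_k}$ at unit cost. This gives the upper bound.

For the lower bound, let $y_t$ be her position in comparison $t$, and let $s_t$ be her total cost up to then. Put $y_1=x$ and $s_1=0$. We claim that
$$g_{i_t}(y_t)\le\min_{j\le t}g_j(x)+s_t.$$
This holds for $t=1$. For $t>1$, the comparison ensures that $g_{i_t}(y_t)=\min\{g_{i_{t-1}}(y_t),g_t(y_t)\}$. Each $g_j$ is $1$-Lipschitz. So the first term is at most $\min_{j<t}g_j(x)+s_t$ by induction, and the second is at most $g_t(x)+s_t$. This proves the claim. Passing the last test therefore requires a total cost of at least $\tau-g(x)$.

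For $x\in K$, the distance from $x$ to the complement of $K$ is $g(x)$. Theorem 3.3, applied to lotteries on one type, shows that every process without false positives charges her at least $(\tau-g(x))_+$. ∎

For comparison, take $K=[0,2\tau]^d$ with Euclidean cost. Raising every threshold by $\tau$ accepts only the inscribed ball, which is a vanishing fraction of the cube as $d$ grows. The tournament accepts the whole cube with the same number of tests.

### 4.4 Linear Tests with Private Costs

An agent may zig-zag while the firm is checking her position. The next lemma shows that repeating the check prevents this.

Fix $R\ge1$, $m\ge1$ and $0<\gamma<1$, and put $h=\gamma/(R(m+1))$. A *plan* is a path of $m+1$ points in $h\mathbb Z^d\cap[-3R,3R]^d$.

**Lemma 4.7.** *For every set $\mathcal P$ of plans, there is a linear pipeline with $O(dm(R^2/\gamma+\log m))$ rounds such that every type $\theta=(x,N)$ with $R$-regular $N$ satisfies the following.*

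1. *If $x\in[-R,R]^d$ and $y\in\mathcal P$, she can pass at cost at most $c(\theta,y)+\gamma$.*
2. *If she can pass at cost at most $1$, then $c(\theta,y)\le1+\gamma$ for some $y\in\mathcal P$.*

*Proof.* A plan can be encoded by $\ell=O(dm\log(R/h))$ bits. The pipeline first performs a binary search on the first feature over $[-2R,2R)$, using $\lceil\log_2(4R/h)\rceil+\ell$ tests. It reads the last $\ell$ outcomes as a plan $y$, and rejects unless $y\in\mathcal P$.

The pipeline then has one phase for each point $y_j$. The phase consists of $J=\lceil2R^2/\gamma\rceil$ repetitions of the block of tests
$$z_i\ge(y_j)_i,\qquad z_i\le(y_j)_i\qquad(i\in[d]),$$
where $z$ is the presented vector. All these tests must be passed.

For the first part, the agent can select the last $\ell$ outcomes by changing her first feature by at most $h$ before the search begins. She then follows $y$. The detour costs at most $2Rh\le\gamma$.

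For the second part, let $s_j$ be her cost during phase $j$, so that $\sum_js_j\le1$. In some block of this phase she spends at most $s_j/J$. Let $z^j$ be her position at the first test of that block. Throughout the block she stays within $\ell_\infty$ distance $Rs_j/J$ of $z^j$. Since she passes all its tests,
$$\|z^j-y_j\|_\infty\le Rs_j/J,\qquad\text{and so}\qquad N(z^j-y_j)\le R^2s_j/J.$$
The path $(z^0,\dots,z^m)$ costs her at most $1$. Hence
$$c(\theta,y)\le1+2\sum_jN(z^j-y_j)\le1+\gamma.\qquad∎$$

We first apply the lemma to equal volumes. Naming a norm could take exponentially many bits, so the agent will instead find an affordable member of a sparse random set of moves.

**Theorem 4.8.** *Let $K\subseteq[-R,R]^d$, $0<\varepsilon<1$ and $m\ge1$. Consider all $R$-regular norms with $\operatorname{vol}B_N=v$. There is a random linear pipeline with $O(dm(R^2/\varepsilon+\log m))$ rounds, announced in full before the agent acts, such that:*

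1. *each type with $x\in K$ is rejected with probability at most $(1+\varepsilon/4)^{-dm}$;*
2. *each type with $\operatorname{dist}_N(x,K)\ge\varepsilon$ is accepted with probability at most $(1+\varepsilon/4)^{-dm}$.*

*Proof.* We may assume that some such norm exists. Put $\gamma=\varepsilon/12$, $n=dm$ and $W=(d!\,v)^m/(n!\,h^n)$.

On the cube $[-h/2,h/2]^n$ we have $L_N\le\gamma$. Place a copy of this cube at every grid point. By (2), for $s\ge0$,
$$(s-\gamma)_+^n\,W\ \le\ \#\{u\in h\mathbb Z^n:L_N(u)\le s\}\ \le\ (s+\gamma)^n\,W.\tag{3}$$
Taking $s=0$ shows that $W\ge\gamma^{-n}$. Thus $q=W^{-1}(1-\varepsilon/2)^{-n}$ is at most $1$.

Mark the grid sequences of moves pairwise independently, each with probability $q$. Let $\mathcal P$ consist of the plans whose sequence of moves is marked and whose first point is within $\ell_\infty$ distance $h$ of a point of $K$. Use the pipeline of Lemma 4.7.

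An agent in $K$ reaches the nearest grid point at cost at most $\gamma$. She therefore passes if some marked sequence has $L_N\le1-2\gamma$, since the resulting path stays in $[-3R,3R]^d$. By (3), the expected number of these sequences is at least
$$\Big(\frac{1-\varepsilon/4}{1-\varepsilon/2}\Big)^n\ge(1+\varepsilon/4)^n.$$
By Chebyshev's inequality, the probability that there is none is at most the reciprocal of this expectation.

An agent at distance at least $\varepsilon$ from $K$ pays at least $\varepsilon-\gamma$ for the first point of any plan in $\mathcal P$. If she passes, some marked sequence has $L_N\le1-\varepsilon+2\gamma$. By (3) and a union bound, this has probability at most
$$\Big(\frac{1-3\varepsilon/4}{1-\varepsilon/2}\Big)^n\le(1+\varepsilon/4)^{-n}.\qquad∎$$

To obtain error $\eta$, it suffices to take $dm=O(d+\varepsilon^{-1}\log(1/\eta))$. Averaging over the marks shows that, for any distribution on these types, some deterministic linear pipeline errs with probability at most $\eta$ outside the margin.

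Finally, we implement the optimal process of Theorem 3.3.

**Theorem 4.9.** *Suppose all norms in $U$ are $R$-regular. Let $0<\varepsilon<1$ and $\gamma=\varepsilon/(20R^2)$. Let $\mathcal N_0$ be a finite subset of these norms such that each norm $N'$ in $U$ has some $N_0\in\mathcal N_0$ with*
$$|N'(u)-N_0(u)|\le\frac{\gamma\|u\|_\infty}{2R}\qquad\text{for all }u.$$
*There is a linear pipeline with no false positives and $d\cdot\operatorname{poly}(R,1/\varepsilon,\log(2|\mathcal N_0|))$ rounds that has the following property. Every type $\theta=(x,N)$ with $R$-regular $N$, $x\in[-R,R]^d$ and $\beta_U(\theta)\le1-\varepsilon$ passes at cost at most $\beta_U(\theta)+\varepsilon$.*

*Proof.* Put $m=\lceil R^4\gamma^{-2}\ln(2|\mathcal N_0|)\rceil$. Let $\mathcal P$ consist of the plans that cost more than $1+\gamma$ to every type in $U$. The pipeline of Lemma 4.7 then has no false positives.

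Fix $\theta$ and put $s=\beta_U(\theta)+\varepsilon/2\le1$. The distribution $\mu$ from (1) satisfies
$$N'(x-x')+s\,\mathbb E_\mu N'(u)\ge1+5\gamma\qquad\text{for all }(x',N')\in U.$$

Draw $u_1,\dots,u_m$ independently from $\mu$. Each value $sN_0(u_i)$ lies in $[0,R^2]$. By Hoeffding's inequality and a union bound, there is a draw for which
$$\frac sm\sum_iN_0(u_i)\ge s\,\mathbb E_\mu N_0(u)-\gamma\qquad\text{for all }N_0\in\mathcal N_0.$$
The support of $\mu$ lies in $[-R,R]^d$, so passing from $N_0$ to $N'$ on both sides loses at most another $\gamma$.

The path that starts at $x$ and has moves $su_i/m$ therefore costs at least $1+3\gamma$ to every type in $U$. It costs $\theta$ exactly $s$. Rounding its points to the grid changes each cost by at most $(m+1)Rh=\gamma$, and so yields a plan in $\mathcal P$. By Lemma 4.7, the agent passes at cost at most $s+2\gamma\le\beta_U(\theta)+\varepsilon$. ∎

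A finite set $\mathcal N_0$ always exists, by the Arzelà–Ascoli theorem. For $G$ groups we have $\log|\mathcal N_0|\le\log G$. For ellipsoidal costs, discretizing the matrices gives $\log|\mathcal N_0|=O(d^2\log(2dR/\varepsilon))$.

## 5 Discussion

Our results distinguish two kinds of unequal ability to manipulate. If groups find different manipulations easy and none is dominated, a group-blind firm can remove every classification error. If a group is dominated, every process without false positives must reject some of its qualified members, and Theorem 3.3 identifies which ones, up to ties.

This accuracy has a price. By Theorem 3.3, a qualified agent close to unqualified agents with the same costs must spend nearly her whole budget. The safe-path process and the tournament minimize this burden for each qualified agent. The defenses based on volume do not try to spare agents far from the boundary.

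Several questions remain. Our pipelines branch, so they do not settle the design problem for a fixed list of tests that must all be passed. We bound the number of tests, but not the computation an agent needs to find a safe or marked path. Our impossibility results for randomized processes assume hard budgets, and agents who trade acceptance probability against expected cost pose a different problem. Finally, it would be useful to learn the set $U$ from manipulated data.
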